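# Generalized Maximum Coverage with Ordered Bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation threshold of the Generalized Maximum Coverage Problem (GMC) is $\frac{\mathrm e}{\mathrm e-1}\simeq1.58$. In the wireless application that motivated GMC, the bins are transmission profiles, and a more robust profile raises both the profit and the weight of a packet. We ask whether the threshold survives when the bins can be linearly ordered in this way, and show that it does not. For ordered bins we give a deterministic $(\frac{1+\sqrt2}{2}+\epsilon)$-approximation, where $\frac{1+\sqrt2}{2}\simeq1.21$. No constant level of the Sherali–Adams hierarchy has a smaller integrality gap, and the problem is APX-hard. If, in addition, each weight is the size of the element times a factor determined by the bin, we give a PTAS, and there is no FPTAS unless P = NP. If the bins split into $\rho\ge2$ ordered chains, we obtain the ratio $\frac{1}{1-(1-1/\rho)^\rho}+\epsilon$.

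**Keywords:** maximum coverage, approximation algorithms, LP rounding

## 1 Introduction

Our subject is the following restriction of the problem GMC of Cohen and Katzir [10], which we call *Ordered GMC*:

**Instance:** A budget $L$, a set $\mathbb E$ of $m$ elements, and a linearly ordered set $\mathbb B$ of $n$ bins. Bin $b$ has an arbitrary overhead $W(b)\ge0$. Placing $e$ in $b$ has profit $P(b,e)\ge0$ and weight $W(b,e)\ge0$. Whenever $b<b'$,
$$P(b,e)\le P(b',e)\quad\text{and}\quad W(b,e)\le W(b',e)\qquad\text{for all } e\in\mathbb E. \tag{1}$$

**Objective:** Open some bins and place each element in at most one open bin. This is a *selection*. It is feasible if the overheads of the open bins and the weights of the placements sum to at most $L$. Find a feasible selection of maximum total profit.

GMC is the same problem without (1). An ordered instance has *product weights* if $W(b,e)=s_ec_b$ for positive numbers $s_e$ and $c_b$. A *chain* is an ordered set of bins satisfying (1). A GMC instance is *$\rho$-ordered* if it comes with a partition of its bins into chains such that each element has positive profit in at most $\rho$ chains. Put
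$$\delta_1=3-2\sqrt2,\qquad \delta_\rho=(1-1/\rho)^\rho\ \ (\rho\ge2),\qquad \gamma_\rho=1-\delta_\rho .$$
Figure 1 summarizes our results.

| Restrictions | Approximation ratio | Limits |
|---|---|---|
| none | $\frac{\mathrm e}{\mathrm e-1}+\epsilon$ [10] | NP-hard below $\frac{\mathrm e}{\mathrm e-1}$ [12] |
| $\rho$-ordered, $\rho\ge2$ | $\frac1{\gamma_\rho}+\epsilon$ (Theorem 1) | our LP has gap at least $\frac1{\gamma_\rho}$ |
| ordered | $\frac1{\gamma_1}+\epsilon=\frac{1+\sqrt2}{2}+\epsilon$ (Theorem 1) | Sherali–Adams gap at least $\frac{1+\sqrt2}{2}$ at every constant level (Theorem 3); NP-hard below $\frac{85}{84}$ (Theorem 4) |
| ordered, product weights | $1+\epsilon$ (Theorem 2) | strongly NP-hard (Theorem 4) |

Figure 1: Restrictions of GMC, their ratios and their limits.

GMC contains Maximum Coverage (MC), whose threshold is due to Feige [12], and Budgeted Maximum Coverage [17]. Either half of (1) alone leaves the problem as hard as MC, since MC can be written with all profits equal or with all weights equal. To our knowledge, the two halves have not been studied together, and the best earlier guarantee for our three restrictions is that of [10]. Later work has made GMC and its relatives more general, with submodular profits [7] or norm budgets [3].

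The closest earlier result is due to Ageev and Sviridenko [1], who obtain the ratio $1/\gamma_\rho$ for MC when each element lies in at most $\rho\ge2$ sets. Theorem 1 extends their ratio, up to $\epsilon$, from MC to GMC and from single bins to whole chains. Bhore, Chan and Manurangsi [5] beat $\frac{\mathrm e}{\mathrm e-1}$ by a small constant for budgeted coverage in geometric set systems, where elements consume no budget. The constant $2\sqrt2-2$ also occurs in [2], for a different, unbudgeted facility location problem.

Facility location on a line is solved by dynamic programming [14], because a client's cost is unimodal along the line. Order does not give unimodality here. Take two intervals of bins $I<I'$, and let the pair (profit, weight) of an element be
$$(0,0)\text{ before }I,\quad(1,0)\text{ on }I,\quad(1,1)\text{ between }I\text{ and }I',\quad(2,1)\text{ on }I',\quad(2,2)\text{ after }I'. \tag{2}$$
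This satisfies (1), yet profit minus weight is the indicator of $I\cup I'$.

The question comes from the OFDMA application in [10, 11]. There, an element is a packet, a bin is a Phy-profile, and the budget is the size of a frame. Robust profiles deliver packets more reliably and use more bandwidth. If the profiles can be ranked accordingly, the instance is ordered. If a packet's bandwidth is its length times the per-bit cost of its profile, the weights have product form. Rounding bandwidths up to whole slots destroys the product form but keeps the order. With several modulation families, each ranked by code rate, we get several chains.

Our main idea is that an element can prefer two distant parts of a chain to an open bin between them only if it climbs a step in profit, as in (2). We round short stretches of a chain almost without loss, keep a bin open between consecutive stretches, and charge the loss from rounding the stretches independently to these steps.

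Section 2 presents the general algorithm, and Section 3 bounds its running time. Section 4 gives the PTAS, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 An LP-Based Approximation for Ordered GMC

Fix a $\rho$-ordered instance, and write $\delta=\delta_\rho$ and $\gamma=\gamma_\rho$. Weights above $L+1$ may be lowered to $L+1$, so all weights are finite. Let OPT be the optimal profit and $p_{\max}$ the largest $P(b,e)$. Fix an integer $K\ge40$, and let $R=2K^2$.

**Definition 1 (value of a set of bins)** *For $\lambda\ge0$ and $\beta\subseteq\mathbb B$, let*
$$V_\lambda(b,e)=P(b,e)-\lambda W(b,e),\qquad G_\lambda(\beta)=\sum_{e}\max\Big\{0,\max_{b\in\beta}V_\lambda(b,e)\Big\}.$$
*For $C\ge0$, let $\Phi(\beta,C)$ be the maximum profit of a fractional placement of the elements in $\beta$ whose weight, excluding overheads, is at most $C$.* ■

The function $G_\lambda$ is monotone and submodular. LP duality gives
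$$\Phi(\beta,C)=\min_{\lambda\ge0}\big(\lambda C+G_\lambda(\beta)\big). \tag{3}$$

Our LP has a variable $x_b$ for opening $b$ and a variable $y_{be}$ for placing $e$ in $b$. We write $x(J)=\sum_{b\in J}x_b$, $P(y)=\sum P(b,e)y_{be}$, $W(y)=\sum W(b,e)y_{be}$ and $W(\beta)=\sum_{b\in\beta}W(b)$.

**Definition 2 (consistent solutions)** *For $J\subseteq\mathbb B$, let $Q(J)$ be the polytope*
$$0\le y_{be}\le x_b\le1\quad(b\in J,\ e\in\mathbb E),\qquad \sum_{b\in J}y_{be}\le1\quad(e\in\mathbb E).$$
*Let $Q_R(J)$ be the convex hull of the integer points of $Q(J)$ together with the points of $Q(J)$ that have $x(J)\ge R$. A point of $Q(\mathbb B)$ is $R$-consistent if its restriction to every interval $J$ of every chain lies in $Q_R(J)$.* ■

By the usual description of a disjunction [4], membership in $Q_R(J)$ means that
$$x_b=\sum_{A\ni b}z_A+x^*_b,\qquad y_{be}=\sum_{A\ni b}y^A_{be}+y^*_{be}. \tag{4}$$
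Here $A$ ranges over the subsets of $J$ with $|A|<R$, all variables are non-negative, and
$$\sum_Az_A+z_*=1,\qquad \sum_{b\in A}y^A_{be}\le z_A,\qquad (x^*,y^*)\in z_*Q(J),\qquad x^*(J)\ge Rz_* .$$

The following procedure turns an $R$-consistent point into a list of independent random sets of bins, called *sources*. Step 2 is the shifting technique of [16].

**Round($x,y$):**

1. Scan each chain from its lowest bin, and close a *segment* as soon as its $x$-mass reaches 1. Closed segments have mass in $[1,2)$. A remainder of mass less than 1 may be left at the end.
2. For some $j\in\{0,\dots,K-1\}$, declare the closed segments whose number is $j$ modulo $K$ to be *separators*. Choose $j$ so that the separators carry at most $P(y)/K$ of the profit. The maximal intervals of the remaining bins are the *windows*.
3. For each separator $J$, create a source that draws exactly one bin, namely $b$ with probability $x_b/x(J)$.
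4. For each window $J$, take its decomposition (4). Create a *main* source that draws $A$ with probability $z_A$, and draws nothing with probability $z_*$. For each $b\in J$, create an *extra* source that draws $b$ with probability $x_b^*$.

A source draws at most $R$ bins, and the expected number of sources that draw $b$ is at most $x_b$. Every window has $x(J)<2K$, so its decomposition has $z_*\le2K/R=1/K$.

Algorithm 1 guesses an estimate $U$ of the optimum, the part $C$ of the budget spent on elements, and a set $\beta_0$ of influential bins. Guessing influential items to obtain concentration follows [9, 18].

**Algorithm 1**

*Let $U>0$ range over the numbers $2^iP(b,e)$ with $0\le i\le\lceil\log_2m\rceil$. Let $C$ range over 0 and the numbers $(1+1/K)^iW(b,e)$ with $0\le i\le\log_{1+1/K}m$. Let $\beta_0$ range over the sets of at most $(K+1)K^6$ bins. For each triple with $F:=L-C-W(\beta_0)\ge0$, do the following, and return the best selection found.*

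1. *If $C>0$, let $\Lambda=\{iU/(KC):i=0,\dots,K\}$. If $C=0$, let $\Lambda$ consist of one $\lambda$ so large that $V_\lambda(b,e)\le0$ whenever $W(b,e)>0$. Call $\lambda\in\Lambda$ active if $G_\lambda(\beta_0)<U$.*
2. *Call $b\notin\beta_0$ admissible if $W(b)\le F/K^5$ and $G_\lambda(\beta_0\cup\{b\})-G_\lambda(\beta_0)\le U/K^6$ for every active $\lambda$.*
3. *Maximize $P(y)$ over the $R$-consistent points satisfying $W(y)\le C$ and $\sum_{b\notin\beta_0}W(b)x_b\le F$, with $x_b=1$ on $\beta_0$ and $x_b=0$ on the inadmissible bins outside $\beta_0$.*
4. *Run Round($x,y$). Modify each source so that, independently with probability $1/K$, it draws nothing. Let $A_i$ be the draw of source $i$, and put $\beta=\beta_0\cup\bigcup_iA_i$ and $Z=\sum_iW(A_i\setminus\beta_0)$.*
5. *With $g_\lambda=\mathbf E\,G_\lambda(\beta)$, find an outcome of the sources for which*
$$\Psi:=K^2\Big(\frac{Z-\mathbf EZ}{F}\Big)^2+K^2\sum_{\lambda\text{ active}}\Big(\frac{G_\lambda(\beta)-g_\lambda}{\max\{U,g_\lambda\}}\Big)^2<1 .$$
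*If $F=0$, then $Z=0$ and the first term is omitted.*
6. *Open $\beta$, compute an optimal vertex of the LP defining $\Phi(\beta,C)$, and discard any fractionally placed element.*

The first three lemmas analyze Round(), and the next three enforce the budget. Lemma 1 is the source of our constants. In it, $c$ will index a chain and $k$ the rank of a window in that chain.

**Lemma 1** *Let $\mu_{c,k}\ge0$, for $1\le c\le\rho$ and $k\ge1$, be finitely many numbers with sum at most 1. Then*
$$1-\prod(1-\mu_{c,k})\ \ge\ \sum\mu_{c,k}-\delta_\rho\sum k\,\mu_{c,k}.$$

**Proof:** Multiply all the numbers by $s$. As long as their sum is at most 1, the left side is concave in $s$ and the right side is linear, and both vanish at $s=0$. We may therefore assume that the sum is 1. We must then show that $\prod(1-\mu_{c,k})\le\delta_\rho\sum k\mu_{c,k}$. Let $u$ be the sum of the terms with $k\ge2$, and $v$ the sum of those with $k\ge3$. Then $\sum k\mu_{c,k}\ge1+u+v$.

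For $\rho\ge2$, the AM–GM inequality and $(1+\frac u{\rho-1})^{\rho-1}\le\mathrm e^u$ give
$$\prod(1-\mu_{c,k})\le\Big(1-\frac{1-u}\rho\Big)^\rho\mathrm e^{-u}=\delta_\rho\Big(1+\frac u{\rho-1}\Big)^\rho\mathrm e^{-u}\le\delta_\rho(1+u).$$

For $\rho=1$, the first two terms are $1-u$ and $u-v$. With $z=u/(1+v)$,
$$\prod(1-\mu_{1,k})\le u(1-u+v)\mathrm e^{-v}\le\frac{u(1+v-u)}{1+v}=(1+v)\,z(1-z).$$
Since $\delta_1(1+z)-z(1-z)=(z-\sqrt2+1)^2\ge0$, this is at most $\delta_1(1+v)(1+z)=\delta_1(1+u+v)$. ■

Lemma 2 is the only place where we use (1). It says that the advantages of earlier windows over the separators accumulate in the weight of every later bin.

**Lemma 2** *Fix $e$ and $\lambda$, and write $V(b)=V_\lambda(b,e)$. Fix one bin in every separator, and let $t_0$ be the maximum of 0 and the values of $V$ on these bins. For a window $J$, let $h_J=\max\{0,\max_{b\in J}V(b)-t_0\}$. If $J_1<J_2<\cdots$ are the windows of a chain and $b\in J_j$, then*
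$$\sum_{i<j}h_{J_i}\le\lambda W(b,e).$$

**Proof:** For $i<j$, let $s_i$ be the fixed bin between $J_i$ and $J_{i+1}$. Put $u_i=\lambda W(s_i,e)$ and $u_0=0$. We claim that $u_i-u_{i-1}\ge h_{J_i}$. If $h_{J_i}=0$, this follows from (1). Otherwise let $b_i\in J_i$ attain the maximum. By (1),
$$t_0\ge P(s_i,e)-u_i\ge P(b_i,e)-u_i=V(b_i)+\lambda W(b_i,e)-u_i\ge t_0+h_{J_i}+u_{i-1}-u_i .$$
This proves the claim. Now sum over $i<j$ and use $u_{j-1}\le\lambda W(b,e)$. ■

Lemma 3 bounds the quality of Round() for all prices $\lambda$ at once.

**Lemma 3** *Let $\tilde\beta$ be the union of the sources of Round($x,y$). For every $\lambda\ge0$,*
$$\mathbf E\,G_\lambda(\tilde\beta)\ge(\gamma-2/K)P(y)-\lambda W(y).$$

**Proof:** Fix $e$, condition on the draws of the separators, and use the notation of Lemma 2. Let $M_e=\max\{0,\max_{b\in\tilde\beta}V(b)\}$. Sums over $b$ below range over the bins in windows.

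We let each source in a window *offer* at most one of its drawn bins to $e$. A main source that drew $A$ offers $b\in A$ with probability $y^A_{be}/z_A$. An extra source that drew $b$ offers it with probability $y^*_{be}/x^*_b$. Different sources act independently, and the expected number of offers of $b$ is $y_{be}$.

For $t>t_0$, let $\mu_J(t)=\sum_{b\in J:V(b)>t}y_{be}$. This is the expected number of offers from $J$ of value above $t$. The extra sources contribute at most $z_*\le1/K$ to it. Every pair of sources in $J$ includes an extra source, so the expected number of pairs of such offers is at most $\mu_J(t)/K$. By inclusion–exclusion, $J$ makes such an offer with probability at least $(1-1/K)\mu_J(t)$. Independence of the windows, and the concavity noted in Lemma 1, give
$$\Pr[M_e>t]\ge(1-1/K)\Big(1-\prod_J(1-\mu_J(t))\Big). \tag{5}$$

Let $k_J(t)$ count the windows $J'\le J$ in the chain of $J$ with $h_{J'}>t-t_0$. The windows with $\mu_J(t)>0$ lie in at most $\rho$ chains. Within one chain they have distinct positive ranks $k_J(t)$. Hence Lemma 1 applies to (5). Since $M_e\ge t_0$, integration gives
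$$\mathbf EM_e\ge t_0+(1-1/K)(X-\delta Y),$$
where
$$X=\int_{t_0}^\infty\sum_J\mu_J(t)\,dt,\qquad Y=\int_{t_0}^\infty\sum_Jk_J(t)\mu_J(t)\,dt .$$

For $b\in J$ with $V(b)>t_0$, Lemma 2 yields
$$\int_{t_0}^{V(b)}k_J(t)\,dt\le V(b)-t_0+\sum_{J'<J}h_{J'}\le V(b)+\lambda W(b,e)=P(b,e).$$
Thus $X\le Y\le\sum_by_{be}P(b,e)$. Since $\sum_by_{be}\le1$ and $t_0\ge0$, we also have $t_0+X\ge\sum_by_{be}V(b)$. Therefore
$$\mathbf EM_e\ge\sum_by_{be}\big((\gamma-1/K)P(b,e)-\lambda W(b,e)\big).$$
The right side does not depend on the conditioning. Sum over $e$, and recall that the windows carry profit at least $(1-1/K)P(y)$. ■

To use Lemma 3, we replace the minimum in (3) by a minimum over $\Lambda$. For every $\beta$,
$$\Phi(\beta,C)\ge\min\Big\{U,\ \min_{\lambda\in\Lambda}\big(\lambda C+G_\lambda(\beta)\big)\Big\}-U/K. \tag{6}$$
For $C=0$, the single member of $\Lambda$ attains the minimum in (3). For $C>0$, a minimizer $\lambda\ge U/C$ gives $\Phi(\beta,C)\ge U$. A smaller minimizer can be rounded up to $\Lambda$, which adds at most $U/K$ to $\lambda C$ and does not increase $G_\lambda$.

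Lemma 4 shows that one of the guesses loses little.

**Lemma 4** *If $\mathrm{OPT}>0$, some triple $(U,C,\beta_0)$ has $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$ and gives $P(y)\ge\mathrm{OPT}-3U/K$ in step 3.*

**Proof:** Let an optimal selection open $\beta^*$ and spend $C^*$ on elements. Starting from its largest profit and its largest element weight, we find guesses with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$ and $C\le C^*\le(1+1/K)C$. Scaling the optimal placement gives $\Phi(\beta^*,C)\ge\mathrm{OPT}-U/K$.

Start with $\beta_0=\emptyset$. While some $b\in\beta^*$ increases $G_\lambda(\beta_0)$ by more than $U/K^6$ for a currently active $\lambda$, add $b$ to $\beta_0$. Each $\lambda$ causes at most $K^6$ additions, so the final set is among our guesses. Moreover, $F\ge W(\beta^*\setminus\beta_0)$.

A bin of $\beta^*\setminus\beta_0$ can now be inadmissible only because of its overhead, and there are at most $K^5$ such bins. Delete them from $\beta^*$ to obtain $\beta'$. For active $\lambda$, submodularity and (3) give
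$$\lambda C+G_\lambda(\beta')\ge\Phi(\beta^*,C)-K^5\cdot U/K^6\ge\mathrm{OPT}-2U/K .$$
For inactive $\lambda$, we have $G_\lambda(\beta')\ge U$. By (6), $\Phi(\beta',C)\ge\mathrm{OPT}-3U/K$. A fractional placement in $\beta'$ is a convex combination of integral placements in $\beta'$. Together with the indicator vector of $\beta'$, it is therefore feasible in step 3. ■

Lemma 5 shows that the outcome required in step 5 exists.

**Lemma 5** *For every triple, $\mathbf E\Psi\le5/K<1$.*

**Proof:** The variable $Z$ is a sum of independent terms in $[0,RF/K^5]$, and $\mathbf EZ\le(1-1/K)F$. Hence $\operatorname{Var}Z\le RF^2/K^5$, and the first term of $\Psi$ has expectation at most $2/K$.

Let $\lambda$ be active, and let $\Delta_i$ be the decrease in $G_\lambda(\beta)$ when source $i$ is omitted. By submodularity, $0\le\Delta_i\le RU/K^6$ and $\sum_i\Delta_i\le G_\lambda(\beta)$. The Efron–Stein inequality [6] states that a function $f$ of independent variables has variance at most $\sum_i\mathbf E(f-f_i)^2$, for any functions $f_i$ such that $f_i$ does not depend on the $i$-th variable. Thus
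$$\operatorname{Var}G_\lambda(\beta)\le\sum_i\mathbf E\Delta_i^2\le RUg_\lambda/K^6 .$$
Each of the at most $K+1$ remaining terms of $\Psi$ therefore has expectation at most $2/K^2$. ■

Lemma 6 uses partial enumeration, as in [10, 17], to remove an additive loss. We use it again in Section 4.

**Lemma 6** *Suppose that a polynomial-time algorithm finds profit at least $\alpha\,\mathrm{OPT}-2p_{\max}$, where $0<\alpha\le1$, on all $\rho$-ordered instances, or on all ordered instances with product weights. Then profit $(\alpha-2/K)\mathrm{OPT}$ can be found in polynomial time on the same class.*

**Proof:** Enumerate the feasible selections that place at most $K$ elements and open no unused bin. Either one of them is optimal, or one of them, $S_0$, consists of the $K$ most profitable placements of an optimal selection.

For each candidate $S_0$, delete its elements, subtract its total weight from $L$, and set the overheads of its bins to 0. Cap all profits at the smallest profit in $S_0$. These changes preserve the class. For the correct $S_0$, the new instance has optimum at least $\mathrm{OPT}-P(S_0)$ and has $p_{\max}\le\mathrm{OPT}/K$. Run the algorithm on it and add $S_0$. ■

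**Theorem 1** *For every $\rho\ge1$ and every fixed $\epsilon>0$, there is a deterministic polynomial-time $(1/\gamma_\rho+\epsilon)$-approximation for $\rho$-ordered GMC. In particular, Ordered GMC has a $(\frac{1+\sqrt2}2+\epsilon)$-approximation.*

**Proof:** If $\Psi<1$, then $Z\le F$, so $W(\beta)+C\le L$. Every selection produced by Algorithm 1 is therefore feasible.

Consider the triple of Lemma 4. By submodularity, the modification in step 4 keeps at least a $1-1/K$ fraction of $\mathbf EG_\lambda(\tilde\beta)$. Lemmas 3 and 4 then give
$$\lambda C+g_\lambda\ge(1-1/K)(\gamma-2/K)P(y)\ge\gamma\,\mathrm{OPT}-6U/K .$$
For active $\lambda$, the condition $\Psi<1$ implies $G_\lambda(\beta)\ge(1-1/K)g_\lambda-U/K$. Hence $\lambda C+G_\lambda(\beta)\ge\gamma\,\mathrm{OPT}-8U/K$. For inactive $\lambda$, we have $G_\lambda(\beta)\ge U$. By (6),
$$\Phi(\beta,C)\ge\gamma\,\mathrm{OPT}-9U/K\ge(\gamma-18/K)\mathrm{OPT}.$$

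The polytope in step 6 is a product of simplices cut by one inequality, so a vertex places at most one element fractionally. Discarding that element loses at most $p_{\max}$. Lemma 6 now gives profit $(\gamma-20/K)\mathrm{OPT}$, and we take $K$ large enough. Section 3 verifies the running time. ■

## 3 Run-Time Complexity Analysis

Algorithm 1 tries $(nm)^{O(K^7)}$ triples. There are $O(n^2)$ intervals, and the description (4) of each has size $n^{O(R)}m$. Thus step 3 is an LP of polynomial size, and each source has polynomially many outcomes.

We carry out step 5 by the method of conditional expectations. We fix the sources one at a time, without letting the conditional expectation of $\Psi$ increase. This requires the first two moments of $Z$ and of each $G_\lambda(\beta)$ when some sources are fixed. For $Z$ they follow from independence.

For $G_\lambda(\beta)$, write it as $\sum_eM_e$, where $M_e=\max\{0,\max_{b\in\beta}V_\lambda(b,e)\}$ takes at most $n+1$ values. Regard $\beta_0$ as a deterministic source. For $s,t\ge0$, the probability $\Pr[M_e\le s,\ M_{e'}\le t]$ is a product over the sources. Each factor is the probability that the source draws no bin $b$ with $V_\lambda(b,e)>s$ or $V_\lambda(b,e')>t$. All the required moments can therefore be computed exactly in polynomial time.

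Lemma 6 adds a factor of $(nm)^{O(K)}$. The total time is $(nm)^{O(\epsilon^{-7})}$ times a polynomial in the input length.

If no chains are supplied, a partition into the fewest chains can be found by bipartite matching. Theorem 1 then applies with $\rho$ equal to the number of these chains.

## 4 Improving the Performance Guarantee for Product Weights

Now assume that the instance is ordered and $W(b,e)=s_ec_b$, so that $c_b$ is non-decreasing in $b$. All elements then agree on which bins are much lighter than others. We combine this with the residual profits of [10]. An element buys a series of upgrades, earning the residual profit of each but paying its full weight. Over widely separated scales this overpayment is small, and the scales can be handled one at a time.

Let $T=O(K\log K)$ be the least integer with $(1+1/K)^T\ge K+1$. The *class* of $b$ is $\lfloor\log_{1+1/K}c_b\rfloor$, and the *band* of class $i$ is $\lfloor i/T\rfloor$. For $j\in\{0,\dots,K-1\}$, delete the bins whose band is $j$ modulo $K$. The bins between two consecutive deleted bands form a *block*. A block spans fewer than $KT$ classes. The factors $c_b$ in different blocks differ by a ratio of at least $K+1$.

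**Definition 3 (upgrade plan)** *A plan opens a set $A_i$ of at most $KT$ bins in each block $i$. Let $t_i$ be the highest open bin in the earlier blocks, with $P(t_i,e)=0$ if there is none. In each block $i$, each element $e$ may buy at most one bin $b\in A_i$, paying $W(b,e)$ and earning $P(b,e)-P(t_i,e)$. The plan is feasible if overheads and payments total at most $L$.* ■

**Algorithm 2**

*For each $j$, do the following, and return the best selection found.*

1. *Round all possible earnings down to multiples of $p_{\max}/(nm)$, and find a feasible plan with maximum rounded earnings.*
2. *Open the bins of the plan, and place each element in the highest bin that it bought.*

Step 1 is a dynamic program. It scans the non-empty blocks in order, chooses $A_i$, and then scans the elements. A state records the block $i$, the bin $t_i$, the set $A_i$, the current element, and the rounded earnings so far. Its entry is the least total weight that reaches it. Each element earns at most $p_{\max}$ in total, so there are at most $nm^2+1$ values of the earnings. The table has size $n^{O(KT)}m^{O(1)}$.

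**Theorem 2** *Ordered GMC with product weights has a deterministic PTAS.*

**Proof:** The selection in step 2 weighs no more than the plan, so it is feasible. A bin bought in one block is no higher than $t_i$ for any later block $i$. By (1), the earnings of an element therefore sum to at most its profit in the highest bin that it bought. Rounding loses at most $p_{\max}$, since there are at most $nm$ purchases. It remains to exhibit a good plan.

Take an optimal selection, which spends $C^*$ on elements. For some $j$, deleting the bands and the elements placed in them loses at most $\mathrm{OPT}/K$. In each remaining class, keep only the highest open bin, and move the elements of that class to it. Profits do not decrease, and element weights grow by a factor of at most $1+1/K$. Each block now has at most $KT$ open bins.

Let an element placed in $b$ buy $b$, and also the highest open bin of every earlier block that has one. Its earnings telescope to $P(b,e)$. Its payments are at most
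$$W(b,e)\sum_{i\ge0}(K+1)^{-i}=(1+1/K)W(b,e).$$
The total payment is thus at most $(1+1/K)^2C^*$.

Sort the elements by decreasing ratio of earnings to payments, and keep the longest prefix whose payments are at most $C^*$. This plan is feasible, and it earns at least
$$\frac{1-1/K}{(1+1/K)^2}\,\mathrm{OPT}-p_{\max}\ge(1-3/K)\mathrm{OPT}-p_{\max}.$$
Algorithm 2 therefore finds profit at least $(1-3/K)\mathrm{OPT}-2p_{\max}$, and Lemma 6 gives $(1-5/K)\mathrm{OPT}$. ■

## 5 Lower Bounds

The *basic LP* maximizes $P(y)$ over $Q(\mathbb B)$ subject to $\sum_bW(b)x_b+W(y)\le L$. Its level-$r$ Sherali–Adams relaxation [20] multiplies each constraint by each product of at most $r$ variables or their complements, and then linearizes.

For $\rho\ge2$, the usual MC example shows that $R$-consistency leaves a gap of at least $1/\gamma_\rho$. Take $n$ singleton chains with unit overheads, and let $L=n/\rho$. For each $\rho$-set of bins, add a weightless element with profit 1 in those bins and 0 elsewhere. The point with $x_b=1/\rho$ collects all the profit, while a selection collects at most a $\gamma_\rho+o(1)$ fraction.

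For one chain we prove a stronger statement. The use of local distributions on graphs of large girth follows [8, 13], and the final smoothing step follows [19].

**Theorem 3** *For all integers $r,R\ge1$ and every $\epsilon>0$, some instance of Ordered GMC has a fractional solution that is $R$-consistent, is feasible for the level-$r$ Sherali–Adams relaxation, and has profit at least $(\frac{1+\sqrt2}2-\epsilon)\mathrm{OPT}$.*

**Proof:** Fix a small $\xi>0$. Choose $a=p/q\in(\frac12,\frac35)$ within $\xi$ of $2-\sqrt2$, and a multiple $N$ of $q$ with $q/N\le\xi$. Put $k=2r+2$, and choose $\ell$ so that $\kappa:=k^2(1-\xi)^\ell\le\xi q^{-k}/2$. Let $D$ be large, and then let $\nu$ be large.

*The instance.* The chain consists of $\nu$ *cells*. Each cell has bins in positions $1,\dots,N+q$, and is followed by $R$ *padding* bins of zero overhead. Each bin of cell $u$ has overhead
$$\frac qN\cdot\frac{a^2(\nu-u)+(1-a)^2(u-1)}{\binom\nu2}.$$

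Independently for each pair $u<v$, create a *link* with probability $D/\nu$, and give it a uniform label $\sigma\in\mathbb Z_q$. Let $M=\frac D\nu\binom\nu2$. The link has one element for each $(i,j)\in\{1,\dots,N\}^2$ with $j\equiv i+p+\sigma\pmod q$. This element has the form (2), where $I$ is the set of positions $i,\dots,i+p-1$ of cell $u$, and $I'$ is the set of positions $j,\dots,j+q-p-1$ of cell $v$. Multiply its profits and weights by $q/(N^2M)$, and call this number its *mass*. Each link then has mass $1/M$. The budget is
$$L=\big(a^2+(1-a)^2\big)(1+q/N)+(1-a)(1+\xi).$$

*The optimum.* Let $H(\beta)$ be the mass of the elements for which $\beta$ meets $I\cup I'$. By (2), a feasible selection that opens $\beta$ has profit at most $L+H(\beta)-W(\beta)$.

Fix $\beta$, and let $d_u$ be $q/N$ times its number of bins in cell $u$, truncated at $\frac1{1-a}$. Writing $\operatorname{avg}$ for the average over $u<v$,
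$$W(\beta)\ge\operatorname{avg}\big[a^2d_u+(1-a)^2d_v\big].$$
The set $\beta$ meets at most an $ad_u$ fraction of the intervals $I$ in cell $u$. It meets at most a $(1-a)d_v\le1$ fraction of the intervals $I'$ in cell $v$. A uniform label makes $(i,j)$ uniform, so
$$\mathbf EH(\beta)\le\operatorname{avg}\big[1-(1-ad_u)(1-(1-a)d_v)\big].$$
Subtracting,
$$\mathbf EH(\beta)-W(\beta)\le a(1-a)\big(1-\operatorname{avg}[(d_u-1)(d_v-1)]\big)\le a(1-a)+O(1/\nu).$$
The last step uses $2\sum_{u<v}(d_u-1)(d_v-1)\ge-\sum_u(d_u-1)^2$.

By the Chernoff bound, $H(\beta)$ exceeds its mean by $\xi$ with probability at most $\mathrm e^{-\xi^2M/3}$. For large $D$, a union bound covers all $2^{(N+q)\nu}$ choices of bins in cells. The link graph has a bounded expected number of cycles of length at most $k^2\ell$, and we delete one link from each. Deletions do not increase $H$. We obtain an instance whose link graph has girth above $k^2\ell$, which has between $(1-\xi)M$ and $(1+\xi)M$ links, and for which
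$$\mathrm{OPT}\le L+a(1-a)+O(\xi)=2-a-a(1-a)+O(\xi). \tag{7}$$

*A family of selections.* Given $\varphi\in\mathbb Z_q^\nu$, open all padding bins and, in each cell $u$, the positions congruent to $\varphi_u$. Place each element in the open bin of $I$ if there is one, and otherwise in the open bin of $I'$ if there is one.

The total overhead is always $(a^2+(1-a)^2)(1+q/N)$. In each link, $I'$ contains an open bin for exactly a $1-a$ fraction of the elements, so the link weighs at most $(1-a)/M$. Hence every variable of the basic LP is a function of at most two coordinates of $\varphi$, and the slack of every constraint is a sum of non-negative functions of at most two coordinates.

Call a link *satisfied* if $\varphi_v=\varphi_u+\sigma$. Exactly one of $I$ and $I'$ then contains an open bin for each of its elements, and the link earns $(2-a)/M$.

*Local distributions.* For a set $X$ of at most $k$ cells, let $\Gamma_X$ consist of $X$ and all paths of length at most $\ell$ between members of $X$. By the girth bound, $\Gamma_X$ is a forest. Keep each of its links with probability $1-\xi$, and choose $\varphi$ uniformly subject to satisfying the kept links. Let $\mathcal D_X$ be the resulting distribution on $\mathbb Z_q^X$.

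For $Y\subseteq X$, use the same coins in $\Gamma_Y$ and $\Gamma_X$. The two processes impose the same relations on $Y$, unless a path in $\Gamma_X$ of length above $\ell$ between two members of $Y$ is kept entirely. Hence $\mathcal D_Y$ is within total variation distance $\kappa$ of the marginal of $\mathcal D_X$.

Define a linear functional by $\tilde{\mathbf E}1=1$ and $\tilde{\mathbf E}\chi=(1-\xi)\mathbf E_{\mathcal D_Y}\chi$, for each non-trivial character $\chi$ of $\mathbb Z_q^\nu$ whose support $Y$ has size at most $k$. On each $X$ it defines a real signed measure. The Fourier coefficients of this measure, and hence its point masses, are within $2\kappa$ of those of $(1-\xi)\mathcal D_X+\xi\cdot\mathrm{Uniform}$. Since $2\kappa\le\xi q^{-k}$, the measure is non-negative.

Thus $\tilde{\mathbf E}$ is non-negative on non-negative functions of $2r+2$ coordinates, and it defines a level-$r$ Sherali–Adams solution. Each single coordinate is uniform, and each link is satisfied with probability at least $(1-\xi)^2$. The profit is at least $(1-\xi)^3(2-a)$. By (7), as $\xi\to0$ the lower bound on its ratio to OPT tends to $1/(1-\delta_1)=\frac{1+\sqrt2}2$.

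*Consistency.* An interval of the chain that meets two cells contains $R$ padding bins, so it has $x$-mass at least $R$. In an interval that meets at most one cell, open the padding bins and a uniformly random residue class of the cell. Place $e$ in an open bin $b$ of the cell with probability $qy_{be}$. At most one open bin has $y_{be}>0$, and $y_{be}\le x_b=1/q$. This expresses the restriction as a convex combination of integer points. ■

Finally, we rule out a PTAS for general ordered instances and an FPTAS for product weights, unless P = NP.

**Theorem 4** *Ordered GMC is NP-hard to approximate within any constant factor below $\frac{85}{84}$. With product weights, it is strongly NP-hard.*

**Proof:** Take a multigraph with vertices $1,\dots,\nu$, with $h$ edges, and with maximum cut $c\ge h/2$. The bins are $0,1,\dots,\nu$. Bin 0 has zero overhead, and bin $v\ge1$ has overhead $\deg(v)/2$. Each edge $u<v$ is an element of the form (2), with $I=\{u\}$ and $I'=\{v\}$. Let $L=h$, and add $2L$ filler elements of profit and weight $\frac12$ in every bin.

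A vertex set $\beta$ touches exactly $W(\beta)+\mathrm{cut}(\beta)/2$ edges. A feasible selection whose open vertices are $\beta$ therefore has profit at most $L+\mathrm{cut}(\beta)/2$.

Conversely, open one side of a maximum cut, and place each touched edge in its lowest open endpoint. The weights of the two possible selections sum to $h+c\le2L$, so one of them is feasible. Use fillers in bin 0 to exhaust the budget. This shows that $\mathrm{OPT}=L+c/2\le5c/2$.

An $\alpha$-approximation thus yields a cut of size at least $c-2(1-1/\alpha)\mathrm{OPT}\ge c\,(1-5(1-1/\alpha))$. For $\alpha<\frac{85}{84}$, the last factor is a constant above $\frac{16}{17}$. Achieving such a factor for Max-Cut is NP-hard [15].

For product weights, keep the bins and overheads, and let $c_b=b+1$. An edge has size 1 and profit $c_b$ in bin $b$, increased by 1 if $b$ is one of its endpoints. Let $L=(\nu+2)h$, and add $2L$ fillers of size $\frac12$ and profit $c_b/2$. Condition (1) holds, and either side of any cut fits in the budget together with the edges it touches. As before, $\mathrm{OPT}=L+c/2$. After doubling, all profits and weights are polynomially bounded integers. ■

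## 6 Conclusions and Extensions

The $\frac{\mathrm e}{\mathrm e-1}$ barrier for GMC does not apply when the bins are ranked by both profit and weight. One chain admits the ratio $\frac{1+\sqrt2}2+\epsilon$, any fixed number of chains admits a ratio below $\frac{\mathrm e}{\mathrm e-1}$, and one chain with product weights admits a PTAS.

The ratio for one chain is optimal with respect to constant levels of the Sherali–Adams hierarchy, but we have not shown it to be optimal among all polynomial-time algorithms. Assuming P ≠ NP, the true threshold lies between $\frac{85}{84}$ and $\frac{1+\sqrt2}2$. The elements (2) behave like constraints on two variables, so semidefinite programming is a natural candidate for an improvement. Our algorithms also have large exponents, and it remains open whether the same guarantees can be reached fast enough for frame-by-frame scheduling.
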